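# A Short Proof of Directional Convergence for Deep Linear Networks under Spherically Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the two-phase directional convergence theorem of Lin, Sun and Zhang for deep linear networks with logit loss and spherically symmetric data. We obtain all three of its bounds with the same constants, together with the finite transition time and the descending-then-ascending behavior of the weight norm. The proof combines a known splitting of the logit loss with two quantities that are monotone along the flow. One of them also gives an explicit lower bound on the second-phase rate in terms of the initialization.

## 1 Introduction

**Two-phase convergence.** Lin, Sun and Zhang [1] analyzed gradient flow for a balanced $N$-layer linear network that learns a halfspace from spherically symmetric data (see also the earlier preprint [2]). Their main result, Theorem 3 of [1], covers the whole trajectory. The norm $r$ of the end-to-end weight decreases until a finite time $T$ and never decreases afterwards. The angle $\theta$ to the target obeys a polynomial bound before $T$ and an exponential bound after $T$.

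**The existing proof: sector integrals and limits.** Most of the work in [1] precedes the rate computation. The tangential and radial parts of the gradient are treated separately, each by cutting a plane into sectors according to the label. The behavior of the norm then requires a strict estimate on an angular derivative and a lemma on zero crossings. Finally, $T<\infty$ is proved by a case analysis on the limit of $r$, because the flow might approach the saddle point at the origin.

**A proof by monotonicity.** These steps can be avoided. The negative gradient is a constant vector plus a radial field, so $\dot r$ has the sign of $\cos\theta-h(r)$ for a nondecreasing function $h<1$. Moreover, both

$$\cos\theta\qquad\text{and}\qquad r^{1/N}(1+\cos\theta)$$

are nondecreasing in time. The first fact prevents the norm from turning twice. The second keeps the flow away from the origin.

### 1.1 Our Contributions

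- **A simpler proof.** We prove [1, Theorem 3] and the accompanying [1, Lemma 6] in full (Theorem 1). We use no lemma from [1]. The argument needs no sector decomposition, no derivative of the gradient, and no analysis of limit points.

- **An explicit second-phase rate.** The exponential rate in [1] involves the norm at the unknown time $T$, a limitation noted in [1, Remark 4]. Our second monotone quantity bounds this norm from below using only the initialization and the depth (Corollary 1).

### 1.2 Additional Related Work

**Splitting the logit loss.** It is known that the logit loss is a label-free term plus a linear term; Patrini et al. [4] study such factorizations in general. Meng et al. [5, Section 5] observe that the label-free term is radial for uniform data on the sphere, and use this to prove convergence of gradient descent for one-layer models. The gradient formula in our Lemma 1 is their formula written for a general spherically symmetric law, and we claim no novelty for it. Ky [6] derives asymptotic rates for the one-layer flow with Gaussian data.

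**Balanced deep linear networks.** The induced end-to-end flow is due to Arora et al. [3]. For the quadratic loss, Eftekhari [7] and Chen et al. [8] study a norm–direction system similar to ours, with a linear function in place of $h$. They find invariant regions by barrier arguments, and the second half of our Lemma 3 is a standard argument of that kind. The monotonicity of $r^{1/N}(1+\cos\theta)$ uses $h<1$, which fails for the quadratic loss. We have not seen it in earlier work.

## 2 Preliminaries

Fix $d\ge2$ and a unit vector $\mathbf v\in\mathbb R^d$. An input $\mathbf x\sim\mathcal D$ has label $y(\mathbf x)=\operatorname{sgn}(\mathbf v^\top\mathbf x)\in\{-1,+1\}$, with $\operatorname{sgn}(0)=1$. The population loss of a linear predictor is

$$L(\mathbf w)=\mathbb E\ln\left(1+e^{-y(\mathbf x)\mathbf w^\top\mathbf x}\right).$$

A network with layers $W_1,\dots,W_N$, arbitrary hidden widths and scalar output has end-to-end weight $\mathbf w_e=(W_N\cdots W_1)^\top\in\mathbb R^d$. It is trained by the gradient flow $\dot W_j=-\partial L(\mathbf w_e)/\partial W_j$ from a balanced initialization:

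$$W_{j+1}(0)^\top W_{j+1}(0)=W_j(0)W_j(0)^\top,\qquad j=1,\dots,N-1. \tag{1}$$

**Notation.** For $\mathbf w\ne\mathbf 0$, put $\overline{\mathbf w}=\mathbf w/\|\mathbf w\|$. Let $\theta(t)\in[0,\pi]$ be the angle between $\mathbf w_e(t)$ and $\mathbf v$, and write

$$r(t)=\|\mathbf w_e(t)\|,\qquad q(t)=\cos\theta(t).$$

By [3, Theorem 1 and Claim 2], Eq. (1) implies that whenever $\mathbf w_e\neq\mathbf 0$,

$$\dot{\mathbf w}_e=-r^{2-\frac2N}\left(\boldsymbol I_d+(N-1)\,\overline{\mathbf w}_e\overline{\mathbf w}_e^\top\right)\nabla L(\mathbf w_e). \tag{2}$$

This identity does not depend on the loss or the data, and [1] also starts from it. For completeness, Appendix A derives it and shows that the flow exists for all $t\ge0$.

### 2.1 Data distribution assumption

**Assumption 1** *The law $\mathcal D$ is invariant under all orthogonal maps, and $c_0:=\mathbb E\sqrt{x_1^2+x_2^2}$ satisfies $0<c_0<\infty$.*

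The condition on $c_0$ is implicit in [1]. It says that $\mathcal D$ has a first moment and is not concentrated at the origin. By dominated convergence, $L$ is continuously differentiable and may be differentiated under the expectation.

For every $\varphi$ we have $\mathbb E|x_1|=\mathbb E|x_1\cos\varphi+x_2\sin\varphi|$. Averaging over $\varphi\in[0,2\pi]$ gives

$$\kappa:=\tfrac12\,\mathbb E|x_1|=c_0/\pi.$$

## 3 Warm-up: The Logistic Regression Gradient

The data distribution enters the proof only through the following lemma.

**Lemma 1** *Under Assumption 1, for every $\mathbf w\ne\mathbf 0$,*

$$-\nabla L(\mathbf w)=\kappa\left(\mathbf v-h(\|\mathbf w\|)\,\overline{\mathbf w}\right),\qquad h(r):=\frac{\mathbb E\left[|x_1|\tanh(r|x_1|/2)\right]}{\mathbb E|x_1|}. \tag{3}$$

*On $[0,\infty)$, the function $h$ is continuous and nondecreasing, with $0\le h(r)<1$ and $\kappa r(1-h(r))\le0.3$.*

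Proof: For $y=\pm1$ we have $y/(1+e^{yz})=\frac12\left(y-\tanh(z/2)\right)$. Hence

$$-\nabla L(\mathbf w)=\tfrac12\,\mathbb E\left[\operatorname{sgn}(\mathbf v^\top\mathbf x)\,\mathbf x\right]-\tfrac12\,\mathbb E\left[\tanh(\mathbf w^\top\mathbf x/2)\,\mathbf x\right].$$

Let $\mathbf u$ be a unit vector and $f$ a bounded measurable function. By symmetry, $\mathbb E[f(\mathbf u^\top\mathbf x)\mathbf x]$ is fixed by the orthogonal map $2\mathbf u\mathbf u^\top-\boldsymbol I_d$. It is therefore a multiple of $\mathbf u$, namely $\mathbb E[f(x_1)x_1]\,\mathbf u$. Applying this with $\mathbf u=\mathbf v$ and $\mathbf u=\overline{\mathbf w}$ gives Eq. (3).

Continuity, monotonicity and $0\le h<1$ are inherited from $\tanh$. Finally,

$$\kappa r(1-h(r))=\mathbb E\,\frac{r|x_1|}{1+e^{r|x_1|}}\le0.3,$$

because the tangent to $e^z$ at $z=\ln\frac{10}3<1.3$ gives $e^z\ge\frac{10}3z-1$. $\square$

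## 4 Deep Linear Networks

### 4.1 Main results for deep linear networks

**Theorem 1 ([1, Theorem 3 and Lemma 6])** *Suppose Assumption 1 and Eq. (1) hold, $N>2$, $\mathbf w_e(0)\ne\mathbf 0$ and $\theta(0)\ne\pi$. Let $T=\inf\{t\ge0:\frac{d}{dt}\|\mathbf w_e(t)\|^2\ge0\}$.*

*(i) The time $T$ is finite, and $\frac{d}{dt}\|\mathbf w_e(t)\|^2$ is negative for $t<T$ and nonnegative for $t\ge T$.*

*(ii) The angle satisfies*

$$\cos\theta(t)\ge\begin{cases}1-\dfrac{2}{C_1(A_1t/B_1+1)^\alpha+1},&t\le T,\\[3mm]1-\dfrac{2}{e^{A_2(t-T)+B_2}+1},&t>T,\end{cases}$$

*where*

$$A_1=(N-2)c_0,\quad B_1=r(0)^{\frac2N-1},\quad C_1=\frac{1+\cos\theta(0)}{1-\cos\theta(0)},\quad\alpha=\frac{2}{(N-2)\pi},$$

$$A_2=\frac{2c_0}{\pi}\,r(T)^{1-\frac2N},\quad B_2=-2\ln\tan\frac{\theta(T)}2.$$

*(iii) For all $t\ge0$,*

$$\cos\theta(t)\le1-\frac{2}{e^{F[(0.6t+D)^{N/2}-D^{N/2}]+E}+1},$$

*where $D=r(0)^{2/N}$, $E=-2\ln\tan\frac{\theta(0)}2$ and $F=\frac{4c_0}{0.6N\pi}$.*

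When $\theta(0)=0$, we read $C_1=B_2=E=+\infty$, so that all three bounds equal $1$.

**Remark 1** *We have corrected two misprints in [1]. The right side of its balancedness condition is printed as $W_j^\top W_j$; the intended condition is Eq. (1), as in [2, 3]. Its constant $E$ is printed with $\frac{\tan\theta(0)}2$ in place of $\tan\frac{\theta(0)}2$. The proof in [1] yields the latter, and the former makes (iii) false at $t=0$ when $0<\theta(0)<\pi/2$.*

The proof also gives the following bounds, which do not involve $T$.

**Corollary 1** *Under the hypotheses of Theorem 1, for all $t\ge0$ we have $r(t)\ge r(0)\cos^{2N}\frac{\theta(0)}2$ and*

$$\tan^2\frac{\theta(t)}2\le e^{-\lambda t}\tan^2\frac{\theta(0)}2,\qquad\lambda:=\frac{2c_0}\pi\,r(0)^{1-\frac2N}\cos^{2N-4}\frac{\theta(0)}2.$$

*Moreover, $A_2\ge\lambda$.*

**Comparison.** We retain from [1] the angle equation, the two bounds on the norm in Eq. (8), and their integration. The simplification lies in the supporting arguments, which make up most of the original proof.

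| Step | Argument in [1] | Argument here |
|---|---|---|
| The gradient | Two sector decompositions (Lemmas 2 and 3) | Eq. (3) |
| The norm turns at most once | Strict angular derivative, chain rule at zeros, and two auxiliary lemmas (Lemmas 3(ii)–(iii), 8(ii), 10 and 11) | $q$ and $h$ are nondecreasing |
| $T<\infty$ | First-phase rate, a second-moment estimate near the origin, and two limit cases (Lemma 3(iv) and Appendix B.4) | $r^{1/N}(1+q)$ is nondecreasing, so $\dot q$ is bounded away from zero before $T$ |

### 4.2 Technical lemmas for analyzing deep linear networks

Both lemmas assume the hypotheses of Theorem 1, except that any depth $N\ge1$ is allowed.

**Lemma 2** *For all $t\ge0$ we have $r(t)\ge r_*:=r(0)\cos^{2N}\frac{\theta(0)}2>0$ and*

$$\dot r=N\kappa\,r^{2-\frac2N}\left(q-h(r)\right),\qquad\dot q=\kappa\,r^{1-\frac2N}\left(1-q^2\right). \tag{4}$$

*Both $q$ and $r^{1/N}(1+q)$ are nondecreasing.*

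Proof: Work on the maximal interval $[0,t_*)$ on which $r>0$. There $\dot r=\overline{\mathbf w}_e^\top\dot{\mathbf w}_e$ and $\dot q=(\mathbf v-q\overline{\mathbf w}_e)^\top\dot{\mathbf w}_e/r$. Since $\mathbf v-q\overline{\mathbf w}_e$ is orthogonal to $\overline{\mathbf w}_e$, substituting Eqs. (2) and (3) gives Eq. (4). In particular, $q$ is nondecreasing, so $1+q\ge1+q(0)>0$. Next,

$$\frac{d}{dt}\ln\left[r^{1/N}(1+q)\right]=\kappa r^{1-\frac2N}\left[(q-h(r))+(1-q)\right]=\kappa r^{1-\frac2N}\left(1-h(r)\right)>0. \tag{5}$$

As $1+q\le2$, it follows that

$$r^{1/N}\ge r(0)^{1/N}\,\frac{1+q(0)}2=r_*^{1/N}.$$

By continuity, $r$ cannot reach zero, so $t_*=\infty$. $\square$

**Lemma 3** *The time $T$ is finite, $\dot r<0$ on $[0,T)$, and $\dot r\ge0$ on $[T,\infty)$.*

Proof: By Lemma 2, the continuous functions $\frac{d}{dt}r^2$, $\dot r$ and $q-h(r)$ have the same sign. By the definition of $T$, they are negative on $[0,T)$. On this interval, therefore,

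$$r_*\le r\le r(0),\qquad-1<q(0)\le q<h(r)\le h(r(0))<1.$$

By Eq. (4), $\dot q$ is bounded below on $[0,T)$ by a positive constant. Since $q$ is bounded, $T<\infty$. Continuity gives $\dot r(T)\ge0$.

Suppose $\dot r(b)<0$ for some $b>T$, and let $a$ be the last time in $[T,b]$ at which $\dot r\ge0$. Then $r(b)<r(a)$. Since $q$ and $h$ are nondecreasing,

$$q(b)\ge q(a)\ge h(r(a))\ge h(r(b)).$$

This means $\dot r(b)\ge0$, a contradiction. $\square$

### 4.3 Proof of Theorem 1

Proof: Part (i) is Lemma 3. If $\theta(0)=0$, then $q\equiv1$ by monotonicity, and (ii) and (iii) hold. So assume $0<\theta(0)<\pi$.

**Step 1: The angle.** Let $\tau=\tan^2\frac\theta2=\frac{1-q}{1+q}$. By Eq. (4), $\dot\tau=-2\kappa r^{1-2/N}\tau$. Thus for $0\le s\le t$,

$$\tau(t)=\tau(s)e^{-J(s,t)},\qquad J(s,t):=\frac{2c_0}\pi\int_s^tr(u)^{1-\frac2N}\,du. \tag{6}$$

In particular, $\tau$ stays positive, and

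$$\cos\theta(t)=1-\frac2{e^{J(s,t)}/\tau(s)+1}. \tag{7}$$

The right side increases with $J(s,t)$. Note that $1/\tau(0)=C_1=e^E$ and $1/\tau(T)=e^{B_2}$.

**Step 2: The norm.** By Eq. (4), Lemma 1 and $|q|\le1$,

$$\frac{d}{dt}r^{\frac2N-1}=(N-2)\kappa\left(h(r)-q\right)\le2\kappa(N-2)\le A_1,$$

$$\frac{d}{dt}r^{\frac2N}=2\kappa r\left(q-h(r)\right)\le2\kappa r\left(1-h(r)\right)\le0.6.$$

Integrating and using $N>2$, we get

$$\frac1{A_1t+B_1}\le r(t)^{1-\frac2N}\le(0.6t+D)^{\frac N2-1}. \tag{8}$$

In addition, Lemma 3 gives $r(t)\ge r(T)$ for $t\ge T$.

**Step 3: Integration.** These three bounds on $r$ yield

$$\alpha\ln\left(\frac{A_1t}{B_1}+1\right)\le J(0,t)\le F\left[(0.6t+D)^{\frac N2}-D^{\frac N2}\right]\qquad(t\ge0),$$

$$J(T,t)\ge A_2(t-T)\qquad(t\ge T).$$

Substituting them into Eq. (7), with $s=0$ or $s=T$, proves (ii) and (iii). $\square$

**Proof of Corollary 1:** Lemma 2 gives $r\ge r_*$, and $\lambda=\frac{2c_0}\pi r_*^{1-2/N}$. Hence $A_2\ge\lambda$ and $J(0,t)\ge\lambda t$. The bound on the angle follows from Eq. (6), and is trivial if $\theta(0)=0$. $\square$

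**Remark 2** *Eq. (7) and the bound $\frac{d}{dt}r^{2/N}\le0.6$ hold for every $N\ge1$, so shallow networks need no separate argument. For $N=2$ we have $J(0,t)=2c_0t/\pi$, which is [1, Proposition 4]. For $N=1$ we have $r\le r(0)$ before $T$ and $r^2\le r(T)^2+0.6(t-T)$ after $T$. Inserting these bounds into $J$ gives the two rates of [1, Theorem 1].*

## 5 Conclusion

We have derived the two-phase convergence theorem of [1] from one formula for the gradient and two monotone quantities. The argument describes the weight norm at all depths at once, uses only a first moment of the data, and bounds the second-phase rate explicitly. Like the original theorem, it relies on exact balancedness and exact spherical symmetry.

## A Missing Proofs in Section 2

Both facts below are standard, and [1] uses them without proof.

### A.1 Existence of the flow

The gradient is continuous, so a local solution exists by Peano's theorem. Since $L\ge0$, every solution satisfies

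$$\int_0^t\sum_j\|\dot W_j(s)\|_F^2\,ds=L(\mathbf w_e(0))-L(\mathbf w_e(t))\le L(\mathbf w_e(0)).$$

By the Cauchy–Schwarz inequality, the weights stay bounded on bounded time intervals. The solution therefore extends to $[0,\infty)$. Our results apply to every such solution.

### A.2 Proof of Eq. (2)

The argument is that of [3]. Put $P_j=W_N\cdots W_{j+1}$ and $Q_j=W_{j-1}\cdots W_1$, with empty products equal to the identity, and let $\mathbf g=\nabla L(\mathbf w_e)$. The flow is $\dot W_j=-P_j^\top\mathbf g^\top Q_j^\top$, so $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$. Adding this identity to its transpose shows that $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ is constant. By Eq. (1), it is zero at all times.

Applying this balancedness repeatedly gives

$$Q_j^\top Q_j=(W_1^\top W_1)^{j-1}\quad(1\le j\le N+1),\qquad P_jP_j^\top=(W_NW_N^\top)^{N-j}\quad(0\le j\le N).$$

Since $Q_{N+1}=P_0=\mathbf w_e^\top$, taking positive semidefinite $N$-th roots yields $W_1^\top W_1=r^{2/N}\overline{\mathbf w}_e\overline{\mathbf w}_e^\top$ and $W_NW_N^\top=r^{2/N}$. By the product rule,

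$$\dot{\mathbf w}_e=\sum_{j=1}^N\left(P_j\dot W_jQ_j\right)^\top=-\sum_{j=1}^N\left(P_jP_j^\top\right)Q_j^\top Q_j\,\mathbf g.$$

In the last sum, the term $j=1$ equals $r^{2-2/N}\mathbf g$, and each of the other $N-1$ terms equals $r^{2-2/N}\overline{\mathbf w}_e\overline{\mathbf w}_e^\top\mathbf g$. This proves Eq. (2). $\square$
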